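# Greedy Sampling Should Come Last: Two-Stage Strategies for HodgeRank with Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise comparisons can be collected at random, which is cheap, or greedily, which costs one Fiedler vector computation per comparison. A known compromise is to sample greedily first and randomly afterwards. We ask whether the order of the two stages matters, measuring the stability of HodgeRank by the Fiedler value. With $n$ items and average degree $d\sim p_0\log n$, random sampling yields a fraction $a(p_0)<1$ of the largest possible Fiedler value. We prove that $n^\beta$ greedy comparisons placed *after* the random ones raise this fraction to $a(p_0/(1-\beta))$. No other choice of $n^\beta$ comparisons gives a Fiedler value larger by more than $O(\sqrt d)$. In particular, a final greedy stage of length $o(n)$ makes the whole design asymptotically optimal. Placed *before* the random comparisons, $o(n\log n)$ greedy ones give no first-order gain. The results hold with and without replacement, and for every way of breaking ties.

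## 1. Introduction

Crowdsourced ranking studies ask participants to compare items two at a time, and the budget usually covers few of the possible pairs. HodgeRank [2] converts the answers into scores by least squares on the graph of compared pairs. Its sensitivity to noise is governed by the Fiedler value $\lambda_2$ of that graph, so a good sampling strategy makes $\lambda_2$ large [3].

Osting, Xiong, Xu and Yao [1] compared three strategies: random sampling with replacement, random sampling without replacement, and the greedy rule of Ghosh and Boyd [4], which joins the two items farthest apart in the current Fiedler vector. For both random schemes at average degree $d\sim p_0\log n$, they showed that $\lambda_2/d$ tends to an explicit constant $a(p_0)<1$. They recommended a greedy stage followed by a random stage for small studies, and purely random sampling for large ones.

This recommendation raises two questions: (i) does it matter which stage comes first? and (ii) how many greedy comparisons are needed to close the gap between $a(p_0)$ and $1$?

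We answer both as $n\to\infty$. The gap is caused by items that happen to receive few comparisons, and these items can be identified only after the random stage. The difficulty is that the greedy rule never looks at degrees, and each of its edges changes the eigenvector that selects the next one. We show that its edges nevertheless stay concentrated on a small set of vertices, and that it cannot place many edges inside a small set. This leads to the following conclusions.

1. A final stage of $n^\beta$ greedy comparisons has the same effect on $\lambda_2/d$ as multiplying the number of random comparisons by $1/(1-\beta)$. No rule does better to first order.
2. A final stage of $n/\log n$ greedy comparisons gives $\lambda_2\sim d$, which is optimal among all designs with the same budget.
3. An initial greedy stage that uses any fixed fraction of the budget below one leaves $\lambda_2/d$ bounded away from $1$.

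**Outline.** Section 2 discusses earlier work. Section 3 defines the schemes and states the results, and Section 4 gives examples. Section 5 concludes. The lemmas and theorems are proved in Appendices A and B.

## 2. Related Work

### 2.1. The Fiedler value of random graphs

Kolokolnikov, Osting and von Brecht [5] found the constant $a(p_0)$ for Erdős–Rényi graphs, using the spectral estimate of Feige and Ofek [6]. Theorem 1 of [1] covers both random schemes, with error $O(\sqrt d)$ in $\lambda_2$. Later work treats the spectral gap of sparse graphs in finer detail [8], and its fluctuations at fixed edge probability [9]. These results concern purely random graphs. Our Theorem 1 extends the formula of [1], with the same error term, along the greedy trajectory.

### 2.2. Active sampling and edge augmentation

Choosing $k$ new edges to maximize $\lambda_2$ is NP-hard [10]. Approximation algorithms use semidefinite programming or local search with a regularized objective [11, 12]. Recently, Yalamanchili and Bhaskara [13] obtained a constant fraction of the optimum on every graph with $O(k)$ edges, and noted other trade-offs between budget and accuracy.

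The Fiedler vector rule is simpler than these algorithms and remains a standard benchmark [15], but [13] lists it among the heuristics without a guarantee. It can be far from optimal: on cycles, Pérez and Shen [14] observe numerically a loss of almost a factor of three. We know of no earlier proof of its asymptotic optimality on random graphs, and no earlier analysis of the order of the two stages.

### 2.3. Sources of the methods

We bound eigenvectors by the solution of a linear system, as in the landscape method of Filoche and Mayboroda [16]. We control that solution over time by the dyadic argument of the Rademacher–Menshov inequality. Examining the latest edge of a cycle comes from the analysis of greedy spanners [17]. Comparing counts of closed walks by Cauchy–Schwarz follows Janzer [18], and degree weights were used for this purpose in [19].

## 3. Analysis of two-stage sampling

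Comparisons form a loopless multigraph on a set $V$ of $n$ items, with adjacency matrix $A$, degrees $d_x$ and Laplacian $L=D-A$. We write $J$ for the all-ones matrix and $\|\cdot\|$ for the Euclidean or spectral norm. Absolute values of vectors and inequalities between vectors are entrywise. "With high probability" means with probability tending to one.

### 3.1. Stability of HodgeRank

The HodgeRank score is $L^\dagger b$, where $b$ is the divergence of the comparison data. On a connected graph, errors in $b$ are amplified by at most $\|L^\dagger\|=1/\lambda_2$. The test vector $e_x-\mathbf 1/n$ shows that a graph with $m$ edges satisfies

$$\lambda_2\le \frac{n}{n-1}\min_x d_x\le\frac{n}{n-1}\,d,\qquad d:=\frac{2m}{n}.\tag{1}$$

A strategy with $\lambda_2/d\to1$ is therefore asymptotically optimal. Adding an edge never decreases $\lambda_2$.

### 3.2. Sampling schemes

As in [1], $G_0(n,m)$ and $G(n,m)$ denote $m$ uniformly random pairs drawn with and without replacement, respectively. We assume that

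$$d/\log n\to p_0\in(0,\infty).$$

This includes values $p_0<1$, for which the random graph is disconnected.

A *greedy step* takes a Fiedler vector of the current graph, that is, a nonzero $\psi\perp\mathbf 1$ with $L\psi=\lambda_2\psi$. It then adds a pair $\{i,j\}$ maximizing $(\psi(i)-\psi(j))^2$. The maximum may be taken over all pairs, or only over pairs not yet compared. A *greedy run* is any sequence of such steps,

$$G=G^{(0)},\ G^{(1)},\ G^{(2)},\dots$$

We allow either convention, any choice of Fiedler vector and any tie-breaking.

### 3.3. Fiedler value and vertices of low degree

Let $N(y)$ be the number of vertices of $G$ with degree at most $y$, and put

$$\mathcal I(a)=1-a+a\log a .$$

This function decreases from $1$ to $0$ on $[0,1]$. The first lemma collects the standard facts about random graphs that we need.

**Lemma 1.** *Let $G$ be $G_0(n,m)$ or $G(n,m)$, and let $V'\subseteq V$ be a deterministic set. There is $C_0=C_0(p_0)\ge1$ such that, with high probability:*

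*(a) $\|A-\frac dnJ\|\le C_0\sqrt d$ and $\max_x d_x\le C_0d$;*

*(b) $N(y)\le d^2ne^{-d\mathcal I(y/d)}$ for all $y\in[0,d]$;*

*(c) for every integer $y\in[0,d]$ with $|V'|e^{-d\mathcal I(y/d)}\ge d^3$, at least $d^{-1}|V'|e^{-d\mathcal I(y/d)}$ vertices of $V'$ have degree at most $y$.*

The main step is deterministic. It says that the greedy rule passes a level $\lambda$ in not many more steps than there are vertices of degree near or below $\lambda$.

**Lemma 2.** *Fix $p_0>0$, $c\in(0,1)$ and $C_0\ge1$, and let $n$ be sufficiently large. Let $G$ satisfy Lemma 1(a), with $p_0/2\le d/\log n\le2p_0$. Suppose that $1\le k\le n^{1-c}$, that $0\le\lambda\le d-d/\log d$, and that*

$$N(\lambda+C_0\sqrt d+2)\le k\,e^{-70\sqrt{\log n}},\qquad N(\lambda+d/\log d)\le k\,n^{c/8}.\tag{2}$$

*Then every greedy run from $G$ has $\lambda_2(G^{(k)})>\lambda$.*

Its proof uses an extremal statement: a graph is sparse if each edge, on arrival, joins near-extreme points of an almost harmonic function. Set

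$$q=\Big\lceil\sqrt{\log_2(4n)}\Big\rceil,\qquad\delta=2^{-16q}.\tag{3}$$

**Lemma 3.** *Let $H$ be a multigraph on a set $Z$ of at most $n$ vertices, with edges $\{i_t,j_t\}$ for $1\le t\le\ell$. Let $H_t$ consist of the first $t$ edges, and let $\mu:Z\to[0,\infty)$. Suppose that for each $t$ there is $u_t:Z\to[0,1]$ with*

$$u_t(i_t)\ge1-\delta,\qquad u_t(j_t)\le\delta,\qquad |L_{H_t}u_t|\le\mu .$$

*Then $\ell\le\delta^{-2}\sum_{x\in Z}\mu(x)$.*

### 3.4. A heuristic estimate for the two orders

For $p>1$, let $a(p)\in(0,1)$ solve $p\,\mathcal I(a)=1$. This is the function of [1, 5]. Put $a(p)=0$ for $p\le1$. Then $a$ is continuous and nondecreasing, and $a(p)\to1$ as $p\to\infty$.

Random sampling leaves about $n^{1-p_0\mathcal I(a)}$ vertices with degree below $ad$. If each can be repaired with $n^{o(1)}$ comparisons, a final stage of length $n^\beta$ should reach the level at which $1-p_0\mathcal I(a)=\beta$.

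An initial stage cannot know which vertices will need repair. If it uses a fraction $\theta$ of the budget, it can only give each vertex about $\theta d$ comparisons in advance.

**Key Estimates.**

$$\text{greedy last:}\quad\frac{\lambda_2}{d}\approx a\Big(\frac{p_0}{1-\beta}\Big),\qquad\qquad\text{greedy first:}\quad\frac{\lambda_2}{d}\lesssim\theta+(1-\theta)\,a\big((1-\theta)p_0\big).$$

This reasoning is not a proof. A Fiedler vector need not peak at a vertex of low degree. Moreover, an edge between two low-degree vertices does not raise the Rayleigh quotient of their joint indicator. The rule might therefore spend many steps connecting such vertices to one another. Lemma 2 limits both effects.

### 3.5. Asymptotic analysis of the Fiedler value

**Theorem 1 (greedy last).** *Fix $p_0>0$ and $c\in(0,1)$, and let $G$ be $G_0(n,m)$ or $G(n,m)$ with $d/\log n\to p_0$. Put*

$$\alpha_k=a\Big(\frac{d}{\log(n/k)}\Big).$$

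*There is $C=C(p_0,c)$ such that, with high probability, for all $1\le k\le n^{1-c}$ and all greedy runs from $G$,*

$$\alpha_kd-C\sqrt d\ \le\ \lambda_2(G^{(k)})\ \le\ \max_{|F|=k}\lambda_2(G+F)\ \le\ \alpha_kd+C\sqrt d .$$

*The maximum is over all multisets $F$ of $k$ pairs.*

**Corollary 1.** *Spend a total budget $m\sim\frac12p_0n\log n$ on $m-k$ random comparisons followed by $k$ greedy ones. The following limits hold in probability, uniformly over greedy runs.*

*(i) If $\log k/\log n\to\beta\in[0,1)$, then $\lambda_2/d\to a(p_0/(1-\beta))$.*

*(ii) If $\log k/\log n\to1$ and $k=o(m)$, then $\lambda_2/d\to1$.*

Part (i) follows from Theorem 1 and the continuity of $a$. For (ii), apply Theorem 1 to the first $\lfloor n^\beta\rfloor$ greedy steps, let $\beta\uparrow1$, and use (1).

For the opposite order, the obstruction applies to every initial design.

**Theorem 2 (greedy first).** *Let $m\sim\frac12p_0n\log n$, and let $F$ be any multigraph with $k$ edges, where $k/m\to\theta\in[0,1)$. Add $m-k$ uniformly random pairs, either with replacement or without replacement from the pairs not in $F$. For every $\varepsilon>0$, with high probability,*

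$$\frac{\lambda_2}{d}\le\theta+(1-\theta)\,a\big((1-\theta)p_0\big)+\varepsilon .$$

**Remark.** At $\theta=0$ the limiting bound is $a(p_0)$, the value for random sampling alone, and it is continuous in $\theta$. Hence, if $0<\beta<1$ and $p_0>1-\beta$, an initial stage needs $\Omega(n\log n)$ greedy comparisons to match a final stage of $n^\beta$.

## 4. Examples

### 4.1. Limiting values

The table evaluates the limits of $\lambda_2/d$ from Section 3.5 to three decimals. The entries come from the formulas, not from simulation.

| Strategy | $p_0=1$ | $p_0=2$ | $p_0=4$ |
|---|---|---|---|
| Random only | 0 | 0.187 | 0.382 |
| Greedy first, half the budget (upper bound) | 0.500 | 0.500 | 0.593 |
| Greedy last, $k=n^{1/2}$ | 0.187 | 0.382 | 0.544 |
| Greedy last, $k=n^{3/4}$ | 0.382 | 0.544 | 0.668 |
| Greedy last, $k=n/\log n$ | 1 | 1 | 1 |

### 4.2. Greedy sampling alone

A guarantee for every greedy run fails without the random stage. We exhibit a run from the empty graph that builds stars one after another.

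Suppose that $r$ vertices are adjacent to all others. Suppose that the remaining vertices induce a star with centre $v$ and $s\ge1$ vertices, together with isolated vertices, one of which is $z$. The edges meeting the first $r$ vertices already give $\lambda_2\ge r$. The vector equal to $1$ on the star, $-s$ at $z$ and $0$ elsewhere has eigenvalue $r$. It is thus a Fiedler vector, and $\{v,z\}$ is a valid greedy choice. When the star is complete, $r$ increases by one and a new star begins.

After $m=O(n\log n)$ steps, this run has $\lambda_2=r=d/2+O(1)$. That is half of the value in Corollary 1(ii). It is even below random sampling when $p_0>2/(1-\log2)\approx6.52$.

### 4.3. Discussion

For large studies, the results favour collecting almost all comparisons at random and in parallel, and reserving a short greedy stage for the end. Our constants are not optimized, and the theorems are asymptotic. They do not decide the best order at sizes such as $n=16$, which the ranking experiments of [1] use.

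## 5. Conclusion

The order of the two stages changes the Fiedler value to first order. After a random stage, the unmodified greedy rule is within $O(\sqrt d)$ of the best possible augmentation for every budget up to $n^{1-c}$, and $o(n)$ of its steps give an asymptotically optimal design. Before the random stage, the same number of steps gives no first-order gain.

We do not know whether the gap to the best augmentation is in fact bounded. We also do not know whether Corollary 1(ii) extends to every $d\to\infty$ with $d=o(\log n)$.

## Appendix A. Proofs of the lemmas

We use two published inequalities.

**Chernoff–Hoeffding bound [20].** If $X$ is binomial or hypergeometric with mean $d$, then $P(X\le ad)\le e^{-d\mathcal I(a)}$ for $0\le a\le1$, and $P(X\ge ad)\le e^{-d\mathcal I(a)}$ for $a\ge1$.

**Spectral bound [7, Theorem 5.2].** For all $c_0,r>0$ there is $C$ with the following property. If $np\ge c_0\log n$, the adjacency matrix of the independent-edge graph $G(n,p)$ satisfies $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-r}$.

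### Proof of Lemma 1

Each degree is binomial or hypergeometric with mean $d$. A union bound gives the maximum degree in (a). Markov's inequality shows that (b) fails at a given integer $y$ with probability at most $d^{-2}$. A union bound over these integers and the monotonicity of $\mathcal I$ give (b).

For the norm in (a), apply the spectral bound with $p=m/\binom n2$ and $r=3$. The value $m$ is a mode of the number of edges, so it has probability at least $n^{-2}$. Conditioning on it, and using $\|\mathbb EA-\frac dnJ\|\le1$, proves the claim for $G(n,m)$.

In $G_0(n,m)$, the probability that some pair is drawn three times, or that two intersecting pairs are each drawn twice, is $O(d^4/n)$. Otherwise the surplus copies form a matching. Deleting them changes $A$ by at most $1$ in norm and $d$ by at most $1$. Given its number $m'$ of edges, the underlying simple graph has the law of $G(n,m')$. This proves (a).

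For (c), put $p'=(1+n^{-1/3})d/(n-1)$. Give the pairs independent multiplicities of mean $p'$, Bernoulli for $G(n,m)$ and Poisson for $G_0(n,m)$. With high probability there are at least $m$ edges, and a uniformly chosen set of $m$ of them then has the law of $G$. Deleting edges lowers degrees, so it suffices to prove (c) in this independent model.

Uniformly over integers $0\le y\le d$, Stirling's formula gives

$$P(d_x=y)=(1+o(1))\,e^{-d}\frac{d^y}{y!}\ge\frac{e^{-d\mathcal I(y/d)}}{3\sqrt d}.$$

Two degrees $d_x,d_{x'}$ become independent when the pair $\{x,x'\}$ is ignored, and that pair is absent with probability at least $1-p'$. Hence

$$P(d_x\le y,\ d_{x'}\le y)\le(1-p')^{-2}P(d_x\le y)^2 .$$

The count $Y$ in (c) therefore has $\operatorname{Var}Y\le\mathbb EY+O(p')(\mathbb EY)^2$, and $\mathbb EY\ge d^{5/2}/3$. By Chebyshev's inequality, $Y\ge\mathbb EY/2$ except with probability $O(d^{-5/2})$. A union bound over $y$ finishes the proof. ∎

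### Proof of Lemma 3

Suppose that $\sum_x\mu(x)<\delta^2\ell$. Let $w(x)$ be the degree of $x$ in $H$, and put

$$X=\{x:\mu(x)<\delta w(x)\}.$$

The degrees outside $X$ sum to less than $\delta\ell$, so at least $(1-\delta)\ell$ edges lie inside $X$. Sums over $t$ below run over these edges.

Let $A_t$ be the adjacency matrix of $H_t$ restricted to $X$. Put $P_t(x,y)=A_t(x,y)/w(x)$ and $P=P_\ell$. These matrices are substochastic and reversible with respect to $w$, and $P_t\le P$ entrywise.

The matrix $P$ is similar to the symmetric matrix $\tilde P(x,y)=A_\ell(x,y)/\sqrt{w(x)w(y)}$. The test vector $\sqrt w$ shows that $1-\delta\le\|\tilde P\|\le1$. Thus, for even $s\ge2$,

$$(1-\delta)^s\le T(s):=\operatorname{tr}P^s\le n.\tag{4}$$

We fix such an $s$ and show that $T(4s)$ is much smaller than $T(s)$.

**Walks from the ends of an edge.** Let $v$ be $u_t$ or $1-u_t$. Since $v\ge0$ and $|L_{H_t}v|\le\mu$, every $x\in X$ satisfies

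$$\sum_{y\in X}A_t(x,y)v(y)\le\deg_{H_t}(x)\,v(x)+\mu(x)\le w(x)\,(v(x)+\delta).$$

By induction, $P_t^bv\le v+b\delta$ on $X$. For $b\le2s$ this gives

$$(P_t^bu_t)(j_t)\le3s\delta,\qquad \big(P_t^b(1-u_t)\big)(i_t)\le3s\delta.\tag{5}$$

**A pointwise bound.** Put $\rho(x)=P^s(x,x)/w(x)$, so that $\sum_xw(x)\rho(x)=T(s)$. For $b\ge s$,

$$\tilde P^b(x,y)=\langle\tilde P^{s/2}e_x,\ \tilde P^{b-s}\tilde P^{s/2}e_y\rangle\le\sqrt{P^s(x,x)P^s(y,y)}.$$

Consequently,

$$P_t^b(x,y)/w(y)\le\sqrt{\rho(x)\rho(y)}\qquad(b\ge s).\tag{6}$$

Each $x$ is an endpoint of $w(x)$ edges, and $\sum_xw(x)P(x,y)\le w(y)$. So for every $b\ge0$,

$$\sum_t(P^b\rho)(i_t)\le T(s),\qquad\sum_t(P^b\rho)(j_t)\le T(s).\tag{7}$$

**Counting closed walks.** The trace $T(4s)$ is the total weight of closed walks of length $4s$ in $X$. Here parallel edges are distinguished, and a step from $x$ has weight $1/w(x)$.

Rotate each walk so that it begins with its edge of largest index $t$. The other $4s-1$ steps join the ends of that edge within $H_t$. There are $4s$ rotations and two directions, so reversibility gives

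$$T(4s)\le8s\sum_t\frac{P_t^{4s-1}(i_t,j_t)}{w(j_t)}=8s\sum_t\sum_{y\in X}\frac{P_t^{2s-1}(i_t,y)\,P_t^{2s}(j_t,y)}{w(y)}.$$

Split the double sum using $1=u_t(y)+(1-u_t(y))$. By (6), Cauchy–Schwarz and $u_t^2\le u_t$, the first part is at most

$$\sum_{t,y}P_t^{2s}(j_t,y)\,u_t(y)\sqrt{\rho(i_t)\rho(y)}\le\Big(\sum_t\rho(i_t)\,(P_t^{2s}u_t)(j_t)\Big)^{1/2}\Big(\sum_t(P^{2s}\rho)(j_t)\Big)^{1/2}.$$

By (5) and (7), this is at most $\sqrt{3s\delta}\,T(s)$. The second part has the same bound, with the two ends exchanged. Therefore

$$T(4s)\le16s\sqrt{3s\delta}\;T(s).$$

For $s\le4^q/2$, the factor on the right is at most $16\cdot8^q\sqrt\delta\le2^{-q}$. Applying this for $s=2,8,\dots,2\cdot4^{q-1}$ gives $T(2\cdot4^q)\le2^{-q^2}n\le1/4$. But (4) gives $T(2\cdot4^q)\ge1-2\cdot4^q\delta>1/2$, a contradiction. ∎

### Proof of Lemma 2

Suppose that some run has $\lambda_2(G^{(k)})\le\lambda$. The symbols $A$ and $d_x$ refer to $G$, and $L_t$ is the Laplacian of $G^{(t)}$. Implied constants and $o(1)$ terms depend only on $p_0$, $c$ and $C_0$.

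Step $t$ uses a vector $\psi_t\perp\mathbf 1$ with $L_{t-1}\psi_t=\nu_t\psi_t$ and $0\le\nu_t\le\lambda$. Scale it so that $\max\psi_t=\|\psi_t\|_\infty=1$, and label the chosen pair so that $\psi_t(i_t)\ge\psi_t(j_t)$. Put

$$\tau=\lambda+C_0\sqrt d+2\le d,\qquad S=\{x:d_x\le\tau\},\qquad\varepsilon=n^{-c/4}.$$

We first confine all the $\psi_t$ to a set $W$, and then their large values to a much smaller set $Z$. We then show that almost every added edge lies in $Z$ and meets the hypotheses of Lemma 3.

**Coarse localization.** Since $L_{t-1}\succeq L_0$ and $\psi_t\perp\mathbf 1$,

$$\lambda\|\psi_t\|^2\ge\psi_t^TL_0\psi_t\ge\tau\big(\|\psi_t\|^2-|S|\big)-C_0\sqrt d\,\|\psi_t\|^2 .$$

Hence $\|\psi_t\|^2\le d|S|\le dn^{1-c}$.

Let $U$ consist of the endpoints of the $k$ added edges and the vertices with $d_x\le\lambda+d/\log d$. Then $S\subseteq U$, and $|U|\le3kn^{c/8}$ by (2). For $x\notin U$, the eigenvalue equation reads $(d_x-\nu_t)\psi_t(x)=(A\psi_t)(x)$. With $B=\frac{\log d}{d}A$, it follows that $|\psi_t|\le\mathbf 1_U+B|\psi_t|$ on all of $V$. Iterating $r=\lceil\log n/\log d\rceil$ times gives

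$$|\psi_t|\le g+B^r|\psi_t|,\qquad g:=\sum_{s=0}^{r-1}B^s\mathbf 1_U .$$

The row and column sums of $B$ are at most $C_0\log d$, and $(r+1)(C_0\log d)^r=n^{o(1)}$. In particular, $\|g\|_1\le n^{o(1)}|U|$.

To bound the remainder, put $R=A-\frac dnJ$ and use

$$A^r=R^r+\sum_{s=0}^{r-1}A^s\,\tfrac dnJ\,R^{r-1-s}.$$

We have $\|R\|\le C_0\sqrt d$, $\|\frac dnJv\|_\infty\le d\|v\|/\sqrt n$ and $d^{r/2}\ge\sqrt n$. These imply, for every $v$,

$$\|A^rv\|_\infty\le(r+1)(C_0d)^r\|v\|/\sqrt n .$$

Thus every entry of $B^r|\psi_t|$ is at most $n^{-c/2+o(1)}\le\varepsilon/2$.

Define $W=\{x:g(x)\ge\varepsilon/2\}$. This set contains $U$ and does not depend on $t$. We have shown that

$$|\psi_t|\le\varepsilon\ \text{ outside }W,\qquad|W|\le kn^{3c/8+o(1)}\le n/d,\qquad\varepsilon^2|W|\le kn^{-c/8+o(1)}.\tag{8}$$

**Fine localization.** For $0\le t\le k$, let $M_t$ be the principal submatrix on $W$ of

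$$L_t+\tau\operatorname{diag}(\mathbf 1_S)-\lambda I .$$

A vector $v$ supported on $W$ has $v^TAv\le(C_0\sqrt d+1)\|v\|^2$, because $|W|\le n/d$. By the choice of $\tau$, we get $M_t\succeq M_0\succeq I$. The off-diagonal entries of $M_t$ are nonpositive, so $M_t^{-1}$ has nonnegative entries. On $W$, define

$$f=\tau\mathbf 1_S+C_0d\varepsilon\mathbf 1_W,\qquad h_t=M_t^{-1}f,\qquad\Phi_t=f^Th_t,\qquad Q=\|f\|^2 .$$

Then $0\le\Phi_t\le\Phi_0\le Q$. By (2) and (8),

$$Q=O\big(d^2(|S|+\varepsilon^2|W|)\big)=O\big(d^2k\,e^{-70\sqrt{\log n}}\big).\tag{9}$$

The eigenvalue equation and the triangle inequality give $L_{t-1}|\psi_t|\le\lambda|\psi_t|$. Every edge leaving $W$ belongs to $G$. So (8) yields $M_{t-1}|\psi_t|\le f$ on $W$, and therefore

$$|\psi_t|\le h_{t-1}\quad\text{on }W.\tag{10}$$

For $s\le t$, the relations $I\preceq M_s\preceq M_t$ give

$$\|h_s-h_t\|^2\le(h_s-h_t)^TM_s(h_s-h_t)=\Phi_s-2\Phi_t+h_t^TM_sh_t\le\Phi_s-\Phi_t.\tag{11}$$

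For each integer $0\le l\le\log_2k$, define $\sigma_l\ge0$ by

$$\sigma_l(x)^2=\sum_{1\le b\le k/2^l}\big(h_{b2^l}(x)-h_{(b-1)2^l}(x)\big)^2 .$$

Summing (11) gives $\|\sigma_l\|^2\le Q$. Expanding $t$ in binary gives $h_t\le h_0+\sum_l\sigma_l$. The vector $h^*(x)=\max_th_t(x)$ thus has norm at most $(2+\log_2k)\sqrt Q$. Hence the set

$$Z=\{x\in W:h^*(x)\ge1/4\}\quad\text{satisfies}\quad|Z|=O(Q\log^2n).\tag{12}$$

By (8) and (10), $Z$ contains every vertex at which some $\psi_t$ is at least $1/2$.

**Edges leaving $Z$.** Let $\omega_t=\max\psi_t-\min\psi_t\in[1,2]$. With $\delta$ from (3), call step $t$ *extreme* if

$$\psi_t(i_t)-\psi_t(j_t)\ge\omega_t-\delta .$$

An extreme step has $\psi_t(i_t)\ge1-\delta\ge1/2$, so $i_t\in Z$.

Suppose that such a step has $j_t\notin Z$, and put $b=e_{i_t}-e_{j_t}$. Then $b^Th_{t-1}\ge1/4$ by (10). Since $M_t=M_{t-1}+bb^T$, the Sherman–Morrison formula gives

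$$\Phi_{t-1}-\Phi_t=\frac{(b^Th_{t-1})^2}{1+b^TM_{t-1}^{-1}b}\ge\frac1{48}.$$

At most $48Q$ extreme steps therefore have an endpoint outside $Z$.

**Steps that are not extreme.** These occur only when repeated pairs are forbidden. At such a step, every pair whose values under $\psi=\psi_t$ differ by at least $\omega_t-\delta$ is already adjacent. Let $x$ be any maximum point of $\psi$ and $y$ any minimum point. Then $x$ and $y$ are adjacent, and the eigenvalue equation gives

$$\sum_{z\sim x}(\psi(x)-\psi(z))\le d,\qquad\sum_{z\sim y}(\psi(z)-\psi(y))\le d,$$

where all terms are nonnegative.

By the first inequality, at most $d/\delta$ neighbours of $x$ have $\psi(z)<\psi(x)-\delta$. Every other neighbour has $\psi(z)-\psi(y)\ge\omega_t-\delta\ge1/2$, so it is adjacent to $y$. By the second inequality there are at most $2d$ of these. Thus $x$ has at most $K:=2d/\delta$ distinct neighbours. By symmetry, so does $y$.

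For each vertex $v$, let $\Gamma(v)$ consist of $v$ and its neighbours in the last of $G^{(0)},\dots,G^{(k)}$ in which it has at most $K$ distinct neighbours. If there is no such graph, let $\Gamma(v)=\{v\}$. Then $|\Gamma(v)|\le K+1$. At the step under consideration, $x\in Z$, and all current neighbours of $x$ and $y$ lie in $\Gamma(x)$ and $\Gamma(y)$, respectively.

*Case 1: an endpoint of the new edge is a maximum or minimum point of $\psi$.* The step gives a new neighbour to a vertex of $\bigcup_{v\in Z}\Gamma(v)$ that has at most $K$ neighbours. This happens at most $(K+1)^2|Z|$ times.

*Case 2: neither endpoint is.* The pairs $\{x,j_t\}$ and $\{i_t,y\}$ have strictly larger differences than the chosen pair, so they are already adjacent. Hence $x\in Z$, $j_t,y\in\Gamma(x)$ and $i_t\in\Gamma(y)$. At most $(K+1)^3|Z|$ pairs $\{i_t,j_t\}$ have this form, and each is chosen by at most one such step.

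Let $k'$ count the steps that are not extreme or have an endpoint outside $Z$. Combining the bounds above with (12),

$$k'=O\big(\delta^{-3}d^3Q\log^2n\big).\tag{13}$$

**Extreme steps inside $Z$.** The other $k-k'$ edges, in order of arrival, form a multigraph $H$ on $Z$. For each of them put

$$u_t=(\psi_t-\min\psi_t)/\omega_t .$$

Then $0\le u_t\le1$, $u_t(i_t)\ge1-\delta$, $u_t(j_t)\le\delta$ and $|L_{t-1}u_t|\le d$.

To pass from $G^{(t-1)}$ to the part of $H$ present after step $t$, delete the edges of $G$ and any of the $k'$ exceptional edges, and insert $\{i_t,j_t\}$. Each of these changes the Laplacian of $u_t$ by at most $1$ at its two endpoints. Lemma 3 therefore applies with

$$\mu(x)=d+C_0d+1+\#\{\text{exceptional edges at }x\}.$$

It gives $k-k'\le\delta^{-2}\big((C_0+2)d|Z|+2k'\big)$.

Since $80\sqrt{\log2}<67$, we have $\delta^{-5}=O(e^{67\sqrt{\log n}})$. Now (9), (12) and (13) yield

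$$k=O\big(\delta^{-5}d^3Q\log^2n\big)=O\big(k\,e^{-3\sqrt{\log n}}\log^7n\big),$$

which is false for large $n$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### Proof of Theorem 1

Work on the event of Lemma 1 with $V'=V$. The rest of the argument is deterministic, and uniform in $k$ and in the run.

Fix $\bar a\in(a(2p_0/c),1)$ and put $\kappa=-\log\bar a>0$. For large $n$ we have $\alpha_k\le a(2p_0/c)<\bar a$. On $(0,\bar a]$ we have $\mathcal I'(a)=\log a\le-\kappa$. The definition of $\alpha_k$ gives

$$ne^{-d\mathcal I(\alpha_k)}\ge k,\quad\text{with equality if }\alpha_k>0.\tag{14}$$

**Upper bound.** Let $y=\lceil\alpha_kd+\sqrt d\rceil$. By (14),

$$ne^{-d\mathcal I(y/d)}\ge ke^{\kappa\sqrt d}\ge kd^3 .$$

Lemma 1(c) then gives $N(y)\ge kd^2>2k$. Any $k$ added edges miss some vertex of degree at most $y$. By (1), $\lambda_2(G+F)\le\frac n{n-1}y\le\alpha_kd+2\sqrt d$.

**Lower bound.** Let $\lambda=\alpha_kd-C\sqrt d$, where $C\ge2C_0+4$. We may assume $\lambda\ge0$, so equality holds in (14). Since $\lambda+C_0\sqrt d+2\le\alpha_kd-C\sqrt d/2$, Lemma 1(b) gives

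$$N(\lambda+C_0\sqrt d+2)\le d^2k\,e^{-\kappa C\sqrt d/2}.$$

This is at most $ke^{-70\sqrt{\log n}}$ once $C$ is large in terms of $p_0$ and $c$. Lemma 1(b) and the uniform continuity of $\mathcal I$ on $[0,1]$ also give

$$N(\lambda+d/\log d)\le d^2n\,e^{-d\mathcal I(\alpha_k+1/\log d)}=k\,n^{o(1)}.$$

Both conditions in (2) hold, so Lemma 2 gives $\lambda_2(G^{(k)})>\lambda$. ∎

### Proof of Theorem 2

Put $m'=m-k+\lceil\sqrt n\rceil$. With replacement, the second stage is contained in a copy of $G_0(n,m')$.

Without replacement, generate the second stage by ordering all pairs at random and skipping those in $F$. The first $m'$ pairs include $O(d^2)$ pairs of $F$ in expectation. So with high probability they contain the whole second stage.

In both cases it suffices to bound $\lambda_2(F+G')$, where $G'$ is $G_0(n,m')$ or $G(n,m')$. Its average degree is $d'=(1-\theta+o(1))d$.

Let $V'$ be the set of vertices whose degree in $F$ is at most $2k/n+1$. The degrees in $F$ sum to $2k$, so

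$$|V'|\ge\frac{n}{2k/n+1}\ge\frac n{d+1}.$$

Fix $a'\in\big(a((1-\theta)p_0),1\big)$ and put $y=\lceil a'd'\rceil$. Since $(1-\theta)p_0\,\mathcal I(a')<1$, the quantity $|V'|e^{-d'\mathcal I(y/d')}$ is at least a fixed positive power of $n$.

By Lemma 1(c), with high probability some vertex of $V'$ has degree at most $y$ in $G'$. Its degree in $F+G'$ is at most $(\theta+(1-\theta)a'+o(1))d$. Applying (1), with $a'$ close enough to $a((1-\theta)p_0)$, completes the proof. ∎
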